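# The Interior Proximal Point Algorithm for Linear Programs with a Vanishing Barrier Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Setiono's interior proximal point algorithm takes one Newton step on a proximal logarithmic barrier function and then changes its parameters. Its convergence theorem needs an exact line search and a positive lower bound on the barrier parameter, and it yields only an approximate solution. We let the barrier parameter decrease to zero, with no line search and no neighborhood of the central path. The linear program may be degenerate, but must be strictly feasible with a nonempty bounded solution set. Suppose that the step is the smaller of $\bar\lambda\le1$ and a fraction $\eta$ of the step to the boundary, where $\bar\lambda+3\eta\le2$. We prove that the iterates and dual estimates converge to a strictly complementary optimal pair, however fast the barrier parameter decreases, if the proximal parameter is at most proportional to it. The same holds for a constant proximal parameter if the barrier parameter is cut by a fixed factor after each full step. Examples show that the step bound is best possible. They also show that, among geometric schedules, convergence on all such programs requires the proximal parameter to decrease at least as fast as the barrier parameter.

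## 1 Introduction

The interior proximal point (IPP) algorithm of [Setiono, 1990] adds a proximal term to the projected Newton barrier method of [Gill et al, 1986]. It applies to the linear program

$$\min_x\ c^Tx\quad\text{subject to}\quad x\in S:=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\}.\tag{1}$$

Our standing assumptions are that $A$ has full row rank, $S$ contains a positive vector, $c^Tx$ is not constant on $S$, and the solution set $S^*$ is nonempty and bounded. The optimal value is denoted by $z^*$. At the point $x^k$ the algorithm takes one damped Newton step, subject to $Ax=b$, for the function

$$c^Tx+\frac{\alpha_k}{2}\|x-x^k\|^2-\gamma_k\sum_{j=1}^n\log x_j.\tag{2}$$

The main result of [Setiono, 1990, Theorem 8] assumes a compact feasible set, an exact line search, $\alpha_k\ge\alpha_{\min}>0$ and $\gamma_k\downarrow\bar\gamma>0$. It shows that $x^k$ converges to the minimizer of the barrier function with parameter $\bar\gamma$, whose cost is at most $z^*+n\bar\gamma$. The implementation reported in the same paper uses no line search and, in the scaling (2), reduces both parameters rapidly. It is therefore natural to ask when the algorithm solves (1) exactly.

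Later convergence results for regularized interior methods control the iterates by additional devices. The path-following method of [Tseng, 1993] needs a suitable starting point and a particular parameter schedule. The primal-dual method of [Friedlander & Orban, 2012] is analyzed under a boundedness hypothesis on its directions. A polynomial bound is proved in [Pougkakiotis & Gondzio, 2021], with the iterates kept in a neighborhood of a central path and the regularization tied to the barrier parameter. Fixed regularization is allowed in [Cipolla & Gondzio, 2023], where an inner loop solves each proximal subproblem to a prescribed accuracy.

The closest theory that needs no such control concerns affine scaling, which has neither a centering term nor a proximal term. That method converges on degenerate problems when it moves at most $2/3$ of the way to the boundary [Tsuchiya & Muramatsu, 1995]. With longer steps its dual estimates can fail to converge [Hall & Vanderbei, 1993]. Examples of convergence to a nonoptimal vertex are given in [Mascarenhas, 1997] and [Terlaky & Tsuchiya, 1999].

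We prove the following for IPP when the step length is the smaller of $\bar\lambda\le1$ and a fraction $\eta$ of the step to the boundary.

- Let $\bar\lambda+3\eta\le2$ and $\gamma_k\downarrow0$, and let one of the conditions (P1), (P2) of Section 2 hold. Then $x^k$ converges to a relative interior point of $S^*$, and the dual estimates converge to the analytic center of the dual solution set (Theorem 9). These conditions allow every nonincreasing sequence $\gamma_k$ when $\alpha_k=O(\gamma_k)$. They allow constant $\alpha_k$ when $\gamma_k$ is reduced slowly, or by a fixed factor after each full step.
- If in addition $\gamma_k=\gamma_0\rho^k$ and $\alpha_k=O(\gamma_k)$, the objective error has the exact root rate $\max\{\rho,1-\eta\}$, independently of the data and the dimension (Corollary 11).
- If $\bar\lambda+3\eta>2$, the algorithm can fail even though (P1) holds. For every choice of $\bar\lambda$ and $\eta$, it can also fail when both parameters are geometric and $\alpha_k/\gamma_k\to\infty$ (Theorem 14).

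The local potential function used below, and the inequality in Lemma 6, come from the analysis of affine scaling in [Tsuchiya & Muramatsu, 1995] and [Monteiro et al, 1993]. That analysis first shows that the iterates converge and then works near their limit. Here the objective need not decrease, the centering term moves the iterates along faces, and the proximal term changes the metric. We therefore identify the active variables without knowing that a limit exists, and prove convergence of $x^k$ last.

Section 2 states the algorithm and the conditions on its parameters. Section 3 proves convergence and finds the rate. Section 4 contains the examples, and Section 5 is a summary.

## 2 Statement of the algorithm

We write $X=\operatorname{diag}(x)$, and similarly for other vectors. The vector of ones is $e$.

**Algorithm IPP**

- Initialization

  Choose $x^0>0$ with $Ax^0=b$, and choose $\gamma_0>0$ and $\alpha_0\ge0$.

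- Iterations, for $k=0,1,\dots$

  1. With $X=\operatorname{diag}(x^k)$, solve
  $$c-\gamma_kX^{-1}e+(\alpha_kI+\gamma_kX^{-2})p^k=A^Tu^k,\qquad Ap^k=0.\tag{3}$$
  The dual estimate is $s^k:=c-A^Tu^k$.
  2. Put $\chi_k:=\max\{0,\max_j(-p_j^k/x_j^k)\}$. Choose $\lambda_k>0$ with $\lambda_k\chi_k<1$, and set $x^{k+1}:=x^k+\lambda_kp^k$.
  3. Choose $\gamma_{k+1}\in(0,\gamma_k]$ and $\alpha_{k+1}\ge0$.

The convergence proof applies to any step lengths such that, for some fixed $\kappa>0$,

$$\lambda_k\le1,\qquad\kappa\le\lambda_k(1+3\chi_k)\le2.\tag{4}$$

In particular, a line search may be used if it is confined to this range. Our main example is the rule

$$\lambda_k=\min\{\bar\lambda,\ \eta/\chi_k\},\qquad0<\bar\lambda\le1,\quad0<\eta<1,\tag{5}$$

where division by zero gives $+\infty$. It satisfies (4) when $\bar\lambda+3\eta\le2$. We call a step *full* if $\lambda_k=\bar\lambda$ and *truncated* otherwise. The rule stated in Section 2 of [Setiono, 1990] is (5) with $\bar\lambda=\eta$. The rule implemented there has $\bar\lambda=1$ and $\eta=0.98$.

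We require one of the following conditions on the parameters.

**(P1)** There is a constant $C$ such that $\alpha_k/\gamma_k\le C\max_{i<k}\lambda_i/\gamma_i$ for all $k\ge1$.

**(P2)** The sequence $\alpha_k$ is bounded, $\gamma_{k+1}/\gamma_k\to1$, and $\sum_k\sqrt{\gamma_k}=\infty$.

Each implies that $\alpha_k$ is bounded. Condition (P1) holds whenever $\alpha_k=O(\gamma_k)$. Corollary 11 shows how to enforce it with constant $\alpha_k$. Condition (P2) holds for bounded $\alpha_k$ if $\gamma_k\downarrow\bar\gamma>0$, or if $\gamma_k=(k+1)^{-a}$ with $0<a\le2$.

## 3 Convergence of IPP

Throughout this section we assume (4) and one of (P1), (P2). We often omit the index $k$ and mark the next iterate by $+$. The notation $f\lesssim g$ means that $f_k\le Cg_k$ for all large $k$, with $C$ independent of $k$. We write $f\asymp g$ if also $g\lesssim f$. Condition (4) gives

$$x^+\ge\tfrac13(1+\lambda)x.\tag{6}$$

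Let $\mathcal D:=c+\operatorname{range}A^T$, and note that $0\notin\mathcal D$. Define

$$\beta:=\alpha/\gamma,\qquad\mu:=\gamma/\lambda,\qquad h_j:=1+\beta x_j^2,\qquad d_j:=x_j^2/h_j,\qquad D:=\operatorname{diag}(d),$$

$$\Pi:=A^T(ADA^T)^{-1}AD,\qquad r:=c-\Pi c,\qquad t:=\Pi X^{-1}e,\qquad p^c:=D(X^{-1}e-t).$$

The solution of (3) satisfies

$$s=r+\gamma t,\qquad p=D(X^{-1}e-s/\gamma)=-Dr/\gamma+p^c,\qquad ADr=Ap^c=0.\tag{7}$$

Put $\|z\|_H:=\|D^{-1/2}z\|$ and $\delta:=\|D^{1/2}r\|=\min_{s'\in\mathcal D}\|D^{1/2}s'\|$. Since $D^{1/2}\Pi D^{-1/2}$ is an orthogonal projector, $\|p^c\|_H\le\sqrt n$. Hence

$$\chi\le\|X^{-1}p\|\le\|p\|_H,\qquad\big|\,\gamma\|p\|_H-\delta\,\big|\le\gamma\sqrt n.\tag{8}$$

We use the following theorem [Stewart, 1989], [Todd, 1990]: for a fixed matrix $A$ of full row rank, $\|A^T(ADA^T)^{-1}AD\|$ is bounded over all positive diagonal matrices $D$. Part (a) of the first lemma is standard in affine scaling; see [Tseng & Luo, 1992].

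**Lemma 1** *There are a constant $C$ and a finite set $\mathcal V\subset\mathcal D$ such that the following hold for every positive $x\in S$ and every $\beta\ge0$.*

*(a) $\|r\|\le C$ and $\|Dr\|\le C\delta^2$.*

*(b) $\|t\|\le C(1+\sqrt\beta)$, and $|p^c_j/x_j-1|\le Cx_j(1+\sqrt\beta)$ for all $j$.*

*(c) There is $\bar s\in\mathcal V$ such that $d_j\le C\delta^2$ whenever $\bar s_j\ne0$.*

**Proof**

(a) The first bound follows from the boundedness of $\Pi$. Append the row $c^T$ to $A$ to obtain a matrix $\tilde A$ of full row rank, with corresponding operator $\tilde\Pi$. The vector $z=Dr/\delta^2$ lies in the range of $D\tilde A^T$ and solves $Az=0$, $c^Tz=1$. Thus $z=\tilde\Pi^Tz^0$ for any fixed solution $z^0$ of these equations, and so $z$ is bounded.

(b) Choose $\epsilon_0>0$ such that $\|A\|\sqrt n\,\epsilon_0$ is smaller than every positive distance from $b$ to the span of a set of columns of $A$. Put $\epsilon=\epsilon_0/(1+\sqrt\beta)$ and $J=\{j\mid x_j>\epsilon\}$. Then $\|b-A_Jx_J\|\le\|A\|\sqrt n\,\epsilon$, so $b\in\operatorname{range}A_J$.

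Using the pseudoinverse of $A_J$, we obtain $x'$ supported on $J$ with $Ax'=b$ and $\|x-x'\|=O(\epsilon)$. Since $\Pi D^{-1}(x-x')=0$,

$$t=\Pi\big(X^{-1}e-D^{-1}(x-x')\big)=\Pi\big(X^{-2}x'-\beta(x-x')\big)=O(1/\epsilon+\beta\epsilon).$$

This proves the first bound. The second follows from $p_j^c/x_j=(1-x_jt_j)/h_j$ and $0\le1-1/h_j\le x_j\sqrt\beta$.

(c) Let $\mathcal V$ consist of the vertices of the intersections of $\mathcal D$ with the closed orthants. The function $\|D^{1/2}s'\|_1$ is linear on each of these pointed polyhedra. It therefore attains its minimum over $\mathcal D$ at some $\bar s\in\mathcal V$, and $\|D^{1/2}\bar s\|_1\le\sqrt n\,\delta$. The claim follows because $\mathcal V$ is finite. □

The function $(w-\log(1+w))/w^2=\int_0^1\tau(1+\tau w)^{-1}d\tau$ is decreasing. Evaluating it at $-0.67$ gives

$$w-\log(1+w)\le0.98\,w^2\qquad(w\ge-0.67).\tag{9}$$

**Lemma 2** *The sequence $x^k$ is bounded, $x_j\gtrsim\gamma$ for all $j$, and $\gamma\le\mu\lesssim\delta$. There is a convergent sequence $F_k$ with*

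$$F_k-F_{k+1}\ge0.02\,\lambda\gamma\|p\|_H^2.$$

*If $\gamma_k\to0$, then $F_k=c^Tx^k+o(\sqrt{\gamma_k})$ and $s^k-r^k\to0$.*

**Proof**

Since $S^*$ is bounded, $\|x\|=O(1+c^Tx-z^*)$ on $S$. Hence there is $C_0$ such that

$$\phi(x):=C_0+\frac{c^Tx}{2\gamma_0}-\sum_j\log x_j\ge0$$

for all positive $x\in S$. The function

$$F(x,\gamma):=c^Tx+\frac{\gamma\,\phi(x)}{1-\gamma/(2\gamma_0)}=\frac{c^Tx-\gamma\sum_j\log x_j+\gamma C_0}{1-\gamma/(2\gamma_0)}$$

is nondecreasing in $\gamma\in(0,\gamma_0]$. Put $F_k=F(x^k,\gamma_k)$.

By (3), $(c-\gamma X^{-1}e)^Tp=-\gamma\|p\|_H^2$. By (6) and (9), the step lowers the numerator of the last fraction by at least $\gamma(\lambda-0.98\lambda^2)\|p\|_H^2$. This proves the stated decrease. Also $z^*\le c^Tx^k\le F_k\le F_0$, so $F_k$ converges and $x^k$ is bounded.

Lemma 1 gives $\|s-r\|=O(\gamma+\sqrt{\alpha\gamma})$, and thus $\|s^k\|\le C_1$ for some $C_1$. If $x_j\le\gamma/C_1$, then $p_j\ge0$ by (7). Otherwise $x_j^+\ge\gamma/(3C_1)$ by (6). Since $\gamma_k$ is nonincreasing, induction gives $x_j\gtrsim\gamma$. The assertions for $\gamma_k\to0$ follow, because then $\phi(x)=O(\log(1/\gamma))$.

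Finally, $1/d_j=x_j^{-2}+\beta\lesssim\gamma^{-2}$, so Lemma 1(c) gives $\gamma\lesssim\delta$. By (4) and (8), $\kappa\mu\le\gamma(1+3\chi)\lesssim\delta$. □

From here through Lemma 8 we assume that $\gamma_k\to0$. Define

$$v:=\lim_kF_k,\qquad G_k:=F_k-v,\qquad g_k:=c^Tx^k-v.$$

Then $G_k\downarrow0$ and $g=G+o(\sqrt\gamma)$. We do not yet know that $v=z^*$, or that $g$ is positive. For each $s'\in\mathcal D$ there is a constant $\ell(s')$ such that

$$x^Ts'=c^Tx-v+\ell(s')\qquad(x\in S).\tag{10}$$

The next lemma shows that the proximal term becomes negligible on variables of size $O(\delta)$.

**Lemma 3** *We have $\delta(1+\sqrt\beta)\to0$.*

**Proof**

By (8) and Lemma 2,

$$G-G^+\gtrsim\delta^2/\mu\gtrsim\delta\qquad\text{whenever }\delta\ge2\sqrt n\,\gamma.\tag{11}$$

At the other iterations $\delta^2/\mu\le4n\gamma$. Consequently $\delta\lesssim G+\gamma\to0$, $\mu\to0$, and $\delta^2/\mu\to0$. Since $\beta\gamma^2=\alpha\gamma\to0$, it remains to show that $\beta G^2\to0$.

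Take $\bar s$ from Lemma 1(c). Since $\mathcal V$ is finite and $g\to0$, equation (10) gives $|x^T\bar s|\ge|g|$ for large $k$. Some $j$ in the support of $\bar s$ therefore has $x_j\gtrsim|g|$, and

$$\delta^2\gtrsim d_j\gtrsim\min\{g^2,1/\beta\}.\tag{12}$$

Suppose (P1) holds. Call $k$ a record if $\mu_k<\mu_i$ for all $i<k$. There are infinitely many records, and at each record $k\ge1$ we have $1/\beta\ge\mu/C$. From (12) and $\delta^2/\mu\to0$ we obtain $g^2/\mu\to0$ along the records. As $\gamma\le\mu$, also $G^2/\mu\to0$ along them. For general $k$, let $i\le k$ be the last record. Then $\beta_kG_k^2\le CG_i^2/\mu_i\to0$.

Suppose (P2) holds. Since $\beta\lesssim1/\gamma$, it suffices to show that $R_k:=G_k/\sqrt{\gamma_k}\to0$. Fix $\epsilon\in(0,1)$. By (12) and (11), there is $c_1\in(0,1)$ such that

$$G_k-G_{k+1}\ge c_1\epsilon\sqrt{\gamma_k}$$

for all large $k$ with $R_k\ge\epsilon$. Since $\sum\sqrt{\gamma_k}=\infty$, we have $R_k<\epsilon$ infinitely often. If $k$ is large and $R_k<2\epsilon$, then, whether or not $R_k\ge\epsilon$,

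$$R_{k+1}\le(2-c_1)\epsilon\sqrt{\gamma_k/\gamma_{k+1}}<2\epsilon.$$

Thus $R_k<2\epsilon$ for all large $k$. □

**Lemma 4** *For large $k$ we have $g>0$ and $g\asymp\delta\asymp\mu$. With $\nu:=(1+\lambda)\mu$,*

$$g^+=(1+\lambda)(1-\theta)g,\qquad\text{where}\quad\theta=(1+o(1))\frac{\delta^2}{\nu g}.$$

*There is $\theta_*>0$ such that $\theta_*\le\theta\le1-\theta_*$ for large $k$.*

**Proof**

Take $\bar s=\bar s^k$ from Lemma 1(c). On its support, $\beta d_j\to0$ by Lemma 3. Hence $h_j=1/(1-\beta d_j)\to1$ and $x_j\lesssim\delta$ there. It follows that $x^T\bar s=O(\delta)\to0$. Since $\mathcal V$ is finite, (10) shows that $\ell(\bar s)=0$ and $g=x^T\bar s=O(\delta)$ for large $k$. By (7), Lemma 1(b) and Lemma 3,

$$r^TDX^{-1}e=r^Tp^c=c^Tp^c=\bar s^Tp^c=g+o(\delta).\tag{13}$$

Using $c^TDr=\delta^2$ and $\delta\lesssim\delta^2/\mu$, we obtain

$$g^+=g+\lambda c^Tp=(1+\lambda)g-(1+o(1))\,\delta^2/\mu.$$

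If $g_k\le0$ at a sufficiently large index, the sequence would be negative and decreasing afterwards. This contradicts $g\to0$. Thus $g$ and $g^+$ are positive, and

$$\delta\lesssim\delta^2/\mu\lesssim g\lesssim\delta.$$

This proves $g\asymp\delta\asymp\mu$, the recursion, and the lower bound on $\theta$. For the upper bound, (6) gives

$$\delta_k\le\|X^k\bar s^{k+1}\|\le3\|X^{k+1}\bar s^{k+1}\|\lesssim\delta_{k+1},$$

so that $1-\theta\ge g^+/(2g)\gtrsim1$. □

For large $k$ define

$$y:=x/g,\qquad a_j:=\frac{x_jr_j}{h_j\nu}.$$

We have $|a_j|\le\delta/\nu\lesssim1$. Lemma 1(a) also gives $|a_j|=|d_jr_j|/(x_j\nu)\lesssim1/y_j$. By (7) and Lemma 1(b),

$$x_j^+/x_j=(1+\lambda)(1-a_j)+O\big(x_j(1+\sqrt\beta)\big).\tag{14}$$

This formula identifies the active variables.

**Lemma 5** *The indices split into a nonempty set $N$, on which $y_j$ is bounded, and a set $B$, on which $y_j\to\infty$. Moreover $r_B\to0$, and*

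$$\sum_{j\in N}a_j=g/\nu+o(1),\qquad\sum_{j\in N}a_j(a_j-\theta)\to0.$$

*For $j\in N$ we have $h_j\to1$, $a_j\le2/3+o(1)$, and $y_j^+/y_j=(1-a_j)/(1-\theta)+o(1)$.*

**Proof**

Choose $K$ so that, for large $k$, $y_j\ge K$ implies $|a_j|\le\theta_*/2$. Fix $K'\ge3K$. By Lemmas 3 and 4, the error in (14) tends to zero uniformly for $y_j\le K'$. Thus for large $k$ and $K\le y_j\le K'$,

$$\frac{y_j^+}{y_j}=\frac{1-a_j}{1-\theta}+o(1)\ge1+\theta_*/2.$$

Also $y_j^+\ge y_j/3$ at every late iteration, by (6) and Lemma 4. If $y_j\ge K$ infinitely often, it follows that $y_j$ eventually exceeds $K'$ and then never falls below $K'/3$. Since $K'$ is arbitrary, $y_j\to\infty$. This gives the partition. The assertions about a single $j\in N$ follow from Lemma 3, (14) and (6).

For $j\in B$ we have $a_j\to0$ and

$$|r_j|\lesssim\delta^2/d_j=\delta^2/x_j^2+\beta\delta^2\to0.$$

Hence $d_jr_j^2=o(\delta^2)$ by Lemma 1(a). Equation (13) now gives $\sum_Na_j=g/\nu+o(1)$. Since $g\asymp\nu$, the set $N$ is nonempty. Finally,

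$$\sum_Na_j^2=\sum_N\frac{d_jr_j^2}{h_j\nu^2}=\frac{\delta^2}{\nu^2}+o(1)=\frac{\theta g}{\nu}+o(1).\qquad\square$$

The next lemma is a form of the two-thirds inequality of affine scaling.

**Lemma 6** *Let $0<\theta<1$. If finitely many numbers $a_j\le2/3$ satisfy $\sum_ja_j(a_j-\theta)=0$, then*

$$\sum_j\log\frac{1-a_j}{1-\theta}\ge0,$$

*with equality only if every $a_j$ equals $\theta$.*

**Proof**

If $\theta\ge2/3$, then every $a_j\le\theta$ and the claim is clear. Otherwise consider

$$f(a)=\log\frac{1-a}{1-\theta}+\frac{a(a-\theta)}{\theta(1-\theta)},\qquad f'(a)=\frac{(a-\theta)(2-2a-\theta)}{\theta(1-\theta)(1-a)}.$$

For $a\le2/3$ we have $2-2a-\theta>0$. On this range $f$ has the unique minimizer $\theta$, and $f(\theta)=0$. Summing $f(a_j)$ proves the claim. □

The *analytic center* of a polytope in the nonnegative orthant is the point maximizing the product of those coordinates that do not vanish identically on it. We identify dual solutions with their slack vectors in $\mathcal D$.

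**Lemma 7** *We have $v=z^*$, and $s^k$ converges to the analytic center $s^*$ of the dual solution set. The support of $s^*$ is $N$, and $y_j\to1/(|N|s_j^*)$ for $j\in N$.*

**Proof**

The potential $\Phi_k:=-\sum_N\log y_j^k$ is bounded below. By Lemma 5,

$$\Phi-\Phi^+=\sum_N\log\frac{1-a_j}{1-\theta}+o(1),$$

and every accumulation point of the bounded sequence $(a_N,\theta)$ satisfies the hypotheses of Lemma 6. Therefore $\liminf(\Phi-\Phi^+)\ge0$. Equality holds because $\Phi$ is bounded below.

Call a subsequence *balanced* if $\Phi-\Phi^+\to0$ along it. We have just shown that one exists. Along any balanced subsequence, Lemma 6 gives $a_j-\theta\to0$ for $j\in N$. Thus $|N|\theta=g/\nu+o(1)$, and

$$y_jr_j=a_jh_j\nu/g\to1/|N|\qquad(j\in N).$$

Let $s^*\in\mathcal D$ be an accumulation point of the bounded sequence $r^k$ along such a subsequence. Then $s_B^*=0$, and $s_N^*>0$ because $y_N$ is bounded. Since $(x^k)^Ts^*\to0$, we have $\ell(s^*)=0$. Equation (10) becomes $c^Tx-v=x^Ts^*\ge0$ on $S$. Hence $v=z^*$ and $s^*$ is dual optimal.

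Every dual solution $s'$ satisfies $y^Ts'=1$. As $y_j\to\infty$ on $B$, this forces $s'_B=0$. Passing to the limit gives $\sum_Ns'_j/s_j^*=|N|$. By the arithmetic-geometric mean inequality, $s^*$ is the analytic center. Consequently, along every balanced subsequence,

$$r\to s^*,\qquad y_j\to\frac1{|N|s_j^*}\quad(j\in N),\qquad\Phi\to\Phi^*:=\sum_N\log(|N|s_j^*).$$

The same inequality, applied to $y^Ts^*=1$, gives $\Phi\ge\Phi^*$.

Fix $\epsilon>0$. No balanced subsequence consists of indices with $\Phi_k\ge\Phi^*+\epsilon$. At all large such indices, $\Phi$ therefore decreases by at least a fixed positive amount. At the other indices it increases by at most $o(1)$. Thus $\limsup\Phi\le\Phi^*+\epsilon$. It follows that $\Phi\to\Phi^*$, so the whole sequence is balanced. Finally $s-r\to0$ by Lemma 2. □

It remains to control the motion parallel to the optimal face.

**Lemma 8** *The sequence $x^k$ converges to a point $x^*\in S^*$ with $x_B^*>0$. If $\sum_k\lambda_k/(1+\beta_k)=\infty$, then $x^*$ is the analytic center of $S^*$.*

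**Proof**

We know that $x_N\to0$, so we may assume that $B\ne\emptyset$. By Lemma 7, $S^*=\{x\in S\mid x_N=0\}$. Every solvable linear program has a strictly complementary optimal pair [Goldman & Tucker, 1956]. Hence the analytic center $x^c$ of $S^*$ has $x_B^c>0$. Put

$$\underline x:=\min_{j\in B}x_j,\qquad\epsilon_k:=g_k/\underline x^k\to0.$$

*Step 1. There is an index set $\mathcal K$ such that $\sum_{k\in\mathcal K}\epsilon_k<\infty$ and $\lambda_k\gtrsim1$ outside $\mathcal K$.*

By Lemma 4, $\lambda\asymp\gamma/g$. Choose $M$ so that $g>M\gamma/2$ implies $\lambda\le\theta_*$, and put $m_k=\max\{g_k,M\gamma_k\}$. Considering the cases $g>M\gamma/2$ and $g\le M\gamma/2$ in Lemma 4, we find that

$$g_{k+1}\le(1-\theta_*^2)m_k$$

for large $k$. Thus $m_k$ is eventually nonincreasing, and $m\asymp g\asymp\mu$. Let $\mathcal K$ consist of the large indices with $g_k>M\gamma_k$. From one index in $\mathcal K$ to the next, $g$ shrinks by at least the factor $1-\theta_*^2$. Outside $\mathcal K$ we have $\lambda\gtrsim1$.

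Next we show that $\beta g\lesssim1$. Under (P1), $\beta_k\lesssim\max_{i<k}1/\mu_i\lesssim1/m_k$. Under (P2), the last display shows that $m_k/\gamma_k$ is eventually nonincreasing, so $g\lesssim\gamma$.

Let $j\in B$. If $k$ is large and $x_j\le g^{2/3}$, then (14) and $a_j\to0$ give

$$x_j^+/x_j=1+\lambda+o(1)\ge\big((1+\lambda)(1-\theta_*)\big)^{2/3}\ge(g^+/g)^{2/3}.$$

So $x_j/g^{2/3}$ does not decrease while it is at most 1. By (6), it never falls by a factor of more than 3 in one step. It is therefore bounded away from zero, and $\epsilon_k\lesssim g_k^{1/3}$. This is summable over $\mathcal K$.

*Step 2. Descent on the optimal face.*

From now on, restrict all vectors and diagonal matrices to $B$. Let $L=\ker A_B$, and let $\hat x$ be the orthogonal projection of $x$ onto $x^c+L$. Then $\|x-\hat x\|=O(g)$, so $\hat x_j/x_j=1+O(\epsilon)$. Write

$$\lambda p=\Delta+\Delta',\qquad\Delta:=\hat x^+-\hat x\in L,\qquad\Delta'\perp L,\qquad\Delta'=O(g).$$

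For $z\in L$ we have $z^Ts=z^Ts^*=0$. Using (7) and $z^T\Delta'=0$, we get

$$z^TD^{-1}\Delta=\lambda z^T\hat X^{-1}e+z^TX^{-1}\xi\qquad(z\in L),\tag{15}$$

where $\xi=\lambda(e-\hat X^{-1}x)-X^{-1}\Delta'=O(\epsilon)$.

Put $\omega=1/(1+\beta\underline x^2)$, so that $\|X^{-1}z\|\le\sqrt\omega\,\|z\|_H$. Define $z^1\in L$ by requiring $z^TD^{-1}z^1=z^T\hat X^{-1}e$ for all $z\in L$. Then $\pi:=\|z^1\|_H\lesssim\sqrt\omega$. Taking $z=\Delta$ and $z=z^1$ in (15) gives

$$\|\Delta\|_H\le\lambda\pi+O(\epsilon\sqrt\omega),\qquad\Delta^T\hat X^{-1}e=\lambda\pi^2+O(\epsilon\omega).\tag{16}$$

Let $\psi_k=\sum_B\log(x_j^c/\hat x_j^k)\ge0$. By (6), $\Delta_j/\hat x_j\ge-2/3-O(\epsilon)$. Thus (9) and (16) give, for large $k$,

$$\psi^+-\psi\le-0.01\,\lambda\pi^2+O(\epsilon\omega).\tag{17}$$

Fix $\tau>0$ and suppose that $\psi\ge\tau$. The constants in the rest of this step may depend on $\tau$. The vector $z=x^c-\hat x\in L$ has norm bounded away from zero. Optimality of $x^c$ gives $\sum_Bz_j/x_j^c=0$, and hence

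$$z^T\hat X^{-1}e=\sum_B\frac{z_j^2}{x_j^c\hat x_j}\gtrsim\frac1{\underline x}.$$

For the last bound, use the term with smallest $\hat x_j$ if that coordinate is below $\frac12\min_Bx_j^c$, and use the lower bound on $\|z\|$ otherwise. Also $\|z\|_H\lesssim1/(\underline x\sqrt\omega)$. Therefore $\pi\gtrsim\sqrt\omega$.

Put $\epsilon'_k=\epsilon_k$ on $\mathcal K$ and $\epsilon'_k=0$ elsewhere. By Step 1 and (17), there is $c_\tau>0$ such that

$$\psi^+\le\psi-c_\tau\lambda\omega+O(\epsilon')\qquad\text{for all large }k\text{ with }\psi\ge\tau.\tag{18}$$

*Step 3. Convergence.*

By (17), we always have $\psi^+\le\psi+o(1)$. Together with (18) and $\sum\epsilon'_k<\infty$, this shows that $\psi$ is bounded. Since $x$ is bounded, we conclude that $\underline x\gtrsim1$ and $\omega\asymp1/(1+\beta)$.

Suppose $\sum\lambda_k\omega_k=\infty$. Then (18) forces $\psi<\tau$ infinitely often, and the same two inequalities give $\limsup\psi\le\tau$. Since $\tau$ is arbitrary, $\hat x\to x^c$.

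If instead the sum is finite, (16) gives $\|\Delta\|\lesssim\sqrt\omega\,\|\Delta\|_H\lesssim\lambda\omega+\epsilon'$. This is summable, so $\hat x$ converges. Its limit is positive because $\underline x\gtrsim1$. □

We can now state the main result.

**Theorem 9** *Let (1) satisfy the standing assumptions. Run IPP from any positive $x^0\in S$, with steps satisfying (4) and parameters satisfying (P1) or (P2). Let $\bar\gamma=\lim\gamma_k$.*

*(a) If $\bar\gamma>0$, then $x^k$ converges to the minimizer of $c^Tx-\bar\gamma\sum_j\log x_j$ over $S$.*

*(b) If $\bar\gamma=0$, then $x^k$ converges to a solution $x^*$ of (1), and $s^k$ converges to the analytic center $s^*$ of the dual solution set. The pair is strictly complementary, that is, $x^*+s^*>0$. With $N=\{j\mid s_j^*>0\}$,*

$$\frac{x_j^ks_j^k}{c^Tx^k-z^*}\to\frac1{|N|}\qquad(j\in N).$$

*If also $\sum_k\lambda_k\gamma_k/(\gamma_k+\alpha_k)=\infty$, then $x^*$ is the analytic center of $S^*$.*

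**Proof**

Part (b) follows from Lemmas 7 and 8. In case (a), Lemma 2 confines the iterates to a compact subset of the positive orthant. By (8), $\chi_k$ is bounded, so $\lambda_k\gtrsim1$ by (4). Lemma 2 then gives $\|p^k\|_H\to0$. By (3), every accumulation point satisfies $c-\bar\gamma X^{-1}e\in\operatorname{range}A^T$. This condition characterizes the unique minimizer. □

For rule (5) we can also determine the rate. Define $\Gamma_k(\tau):=\max_{i\le k}\gamma_i\tau^{k-i}$.

**Theorem 10** *In the setting of Theorem 9(b), let the steps follow (5) with $\bar\lambda+3\eta\le2$. Then for every $\tau\in(1-\eta,1)$,*

$$\Gamma_k(1-\eta)\lesssim c^Tx^k-z^*\lesssim\Gamma_k(\tau).$$

**Proof**

For $j\in N$ and $i\le k$, Lemmas 2 and 5 give

$$g_k\gtrsim x_j^k\ge(1-\eta)^{k-i}x_j^i\gtrsim(1-\eta)^{k-i}\gamma_i,$$

uniformly in $i$. This is the lower bound.

At a truncated step, $\min_jx_j^+/x_j=1-\eta$. By Lemma 8, $x_j^+/x_j\to1$ on $B$. By Lemma 7, $x_j^+/x_j=g^+/g+o(1)$ on $N$. Hence $g^+\le\tau g$ at all late truncated steps.

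At a full step, Lemma 4 gives $g^+\le2g\lesssim\mu=\gamma/\bar\lambda$. Thus $g_{k+1}\le\max\{\tau g_k,C\gamma_k\}$ for large $k$. The upper bound follows by induction, since $\Gamma_{k+1}(\tau)\ge\tau\Gamma_k(\tau)\ge\tau\gamma_k$. □

**Corollary 11** *Use (5) with $\bar\lambda+3\eta\le2$, and let $0<\rho<1$. Theorem 9(b) applies in each of the following cases.*

*(a) Let $\gamma_k=\gamma_0\rho^k$ and $\alpha_k=O(\gamma_k)$. Then $(c^Tx^k-z^*)^{1/k}\to\max\{\rho,1-\eta\}$.*

*(b) Let $\alpha_k$ be bounded, for example constant. Put $\gamma_{k+1}=\rho\gamma_k$ after a full step and $\gamma_{k+1}=\gamma_k$ after a truncated step. Then $c^Tx^k-z^*\to0$ R-linearly.*

**Proof**

Part (a) follows from Theorem 10. In (b), either $\gamma_k=\gamma_0$, or $\gamma_k=\rho\bar\lambda\mu_i$ for the last full step $i<k$. So (P1) holds.

If there were only finitely many full steps, the proof of Theorem 9(a) would give $\chi_k\to0$. All late steps would then be full, a contradiction. Hence $\gamma_k\to0$.

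Just after a late full step we have $g\lesssim\gamma$. Each subsequent truncated step multiplies $g$ by at most a fixed $\tau<1$ and leaves $\gamma$ unchanged. Since $g\gtrsim\gamma$, the number of consecutive truncated steps is bounded. Thus $g_k\asymp\gamma_k$, and $\gamma_k\to0$ R-linearly. □

## 4 Examples of failure

We construct runs that are attracted to a nonoptimal degenerate vertex. The idea of using an orbit that is periodic up to scale is due to [Mascarenhas, 1997]; see also [Terlaky & Tsuchiya, 1999]. We first prescribe the orbit and then find a linear program that produces it. The auxiliary notation of this section is independent of Section 3.

There are two cases. In Case I, $(q,\hat\beta)=(1/3,0)$. In Case II, $q\in(0,1)$ is arbitrary and $\hat\beta=1$. In the second case the proximal term sustains the orbit.

**Lemma 12** *In either case let $1-q<\zeta<1$. There exist positive integers $T,R$, a matrix $A_0$ of full row rank, a vector $c$, and $T$-periodic sequences $y^i>0$, $q_i\in(0,1)$, $\hat\beta_i\ge0$, $\tau_i>0$ with the following properties.*

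*(i) $A_0y^i=0$, and the vector*

$$\tilde s^i:=\big(\hat\beta_i(I+R^{-2}ee^T)+(Y^i)^{-2}\big)(y^i-q_iy^{i+1})$$

*satisfies $\tilde s^i/\tau_i\in c+\operatorname{range}A_0^T$.*

*(ii) $\min_jq_iy_j^{i+1}/y_j^i=1-\zeta$, and exactly one index $j$ attains the minimum.*

*(iii) Some $z\ge0$ satisfies $A_0z=0$ and $c^Tz<0$.*

*(iv) In Case I, $\hat\beta_i=0$, and both $q_i$ and $q_i\tau_i/\tau_{i+1}$ lie in $(1/4,3/8)$. In Case II, $\hat\beta_i>0$ and $q_i=q(\hat\beta_{i+1}/\hat\beta_i)^{1/2}$.*

**Proof**

Choose $\phi$ with $(1-\zeta)/q<\phi<1$. Choose an even $T\ge2$ such that $q\phi^{1-T}>1+3/(1-\phi)$. The indices $i,l$ are taken modulo $T$. For positive $w\in\mathbb R^T$, define

$$\sigma_i(w)=(w_i-q_iw_{i+1})(\hat\beta_i+w_i^{-2}),\qquad\Psi(w)=\big(\sigma_i(w)(w_l-w_i)\big)_{l\ne i}\in\mathbb R^{T(T-1)}.$$

Each $w$ used below will describe one variable of the program over one period.

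*Step 1. A solution of $\sum\Psi=0$.*

Let $\Xi=\{\pm1,\dots,\pm2T\}$. Since $\sum_\Xi\xi=0$, the function

$$E_i=\frac{\sum_{\xi\in\Xi}\xi\,\sigma_i(e+\epsilon\xi u)}{\epsilon\sum_{\xi\in\Xi}\xi^2}$$

extends smoothly to $\epsilon=0$. Its value there is

$$(1+\hat\beta_i)(u_i-q_iu_{i+1})-2(1-q_i)u_i.$$

In Case I, set $\hat\beta_i=0$ and regard the $q_i$ as unknowns. At $\epsilon=0$ and $u_i=(-1)^i$, we have $E_i=(-1)^i(3q_i-1)$.

In Case II, regard the $\hat\beta_i$ as unknowns and define $q_i$ by (iv). At $\epsilon=0$ and $u=e$, we have $E_i=(1-q_i)(\hat\beta_i-1)$.

In each case $E$ vanishes at $(q_i,\hat\beta_i)=(q,\hat\beta)$, and its Jacobian in the unknowns is nonsingular there. By the implicit function theorem we can solve $E=0$ for a small $\epsilon>0$ and a nearby $u$ with distinct nonzero entries. With $v=\epsilon u$, this gives

$$\sum_{\xi\in\Xi}\Psi(e+\xi v)=0.$$

We can make $v$ and the differences $q_i-q$, $\hat\beta_i-\hat\beta$ as small as we wish. Fix them small enough for the strict inequalities below, with $\hat\beta_i\le2$.

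*Step 2. The map $(w^\xi)_{\xi\in\Xi}\mapsto\sum_\xi\Psi(w^\xi)$ has a surjective derivative at $w^\xi=e+\xi v$.*

Suppose that $(\nu_{il})_{l\ne i}$ annihilates the range of the derivative. Put

$$L_i(w)=\sum_{l\ne i}\nu_{il}(w_l-w_i),\qquad F(w)=\sum_i\sigma_i(w)L_i(w).$$

Then $\nabla F$ vanishes at $4T$ points of the line $\{e+\xi v\mid\xi\in\mathbb R\}$. The components of $(\prod_iw_i^3)\nabla F$ are polynomials of degree at most $3T+1<4T$. Thus $\nabla F$ vanishes identically on the line. The rational function $F(e+\xi v)$ is therefore equal to the constant $F(e)=0$, which means that

$$\sum_iL_i(v)\,\sigma_i(e+\xi v)\equiv0.$$

The function $\xi\mapsto\sigma_i(e+\xi v)$ has exactly one finite pole, at $-1/v_i$, because $v_{i+1}\ne v_i$. These poles are distinct, so the $T$ functions are linearly independent. Hence $L_i(v)=0$, and every $L_i$ vanishes on the line. On the line we now have $0=\nabla F=\sum_i\sigma_i\nabla L_i$. Independence gives $\nabla L_i=0$, so $\nu=0$.

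*Step 3. The orbit.*

For each $i$ we introduce two special sequences.

The *blocking sequence* has $w_{i+1}=(1-\zeta)/q_i$ and all other entries equal to 1. Its ratio $q_lw_{l+1}/w_l$ equals $1-\zeta$ at $l=i$ and is larger at every other $l$.

The *sawtooth sequence* has $w_{i+l}=\phi^{l-1}$ for $l=1,\dots,T$. All its ratios $q_lw_{l+1}/w_l$ exceed $1-\zeta$. Moreover,

$$w_i\sigma_i(w)\le1-q_i\phi^{1-T},\qquad0<w_i\sigma_{i-l}(w)\le3\phi^l\quad(1\le l<T).$$

By the choice of $T$, it follows that

$$\sigma_l(w)>0\quad(l\ne i),\qquad\sum_l\sigma_l(w)<0.\tag{19}$$

Form a list consisting of these $2T$ special sequences and $R$ copies of each $w^\xi$. Let $y^i$ be the vector of the $i$th entries of the sequences in the list. We want

$$(\tilde s^i)^T(y^l-y^i)=0\qquad\text{for all }i,l.\tag{20}$$

Put $W_i=e^Ty^i/R$. After division by $R$, equation (20) reads

$$\sum_\xi\Psi(w^\xi)_{il}+\frac1R\Big[\sum_{w\text{ special}}\Psi(w)_{il}+\hat\beta_i(W_i-q_iW_{i+1})(W_l-W_i)\Big]=0.$$

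The bracket is a smooth function of the $w^\xi$ and $1/R$, including at $1/R=0$. By Step 2, there is a solution for all large $R$, with $w^\xi\to e+\xi v$ as $R\to\infty$.

Put $\tau_i=(\tilde s^i)^Ty^i$. For small $v$ and large $R$, every $\tau_i/(4TR)$ is as close as we wish to $(1-q)(1+\hat\beta)>0$. The ratios $q_lw^\xi_{l+1}/w^\xi_l$ are close to $q>1-\zeta$. Thus (ii) and (iv) hold.

*Step 4. The data.*

Let $c=\tilde s^0/\tau_0$. Let the rows of $A_0$ be a basis of the span of the vectors $\tilde s^i/\tau_i-c$. By (20), $(\tilde s^i/\tau_i)^Ty^l=1$ for all $i,l$. This proves (i).

Every vector in $c+\operatorname{range}A_0^T$ has the form $\sum_l\pi_l\tilde s^l$ with $\sum_l\pi_l\tau_l=1$. Choose $i$ with $\pi_i=\max_l\pi_l>0$, and let $j$ be the coordinate of the $i$th sawtooth $w$. Since $\tilde s_j^l=\sigma_l(w)+O(1/R)$, inequalities (19) give, for large $R$,

$$\sum_l\pi_l\tilde s_j^l\le\pi_i\sum_l\tilde s_j^l<0.$$

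So $c+\operatorname{range}A_0^T$ contains no nonnegative vector. Farkas' lemma gives (iii). □

The actual iteration will differ from this periodic model by geometrically decaying terms. The classical Lyapunov-Perron argument handles them.

**Lemma 13** *Let $y^i$ be a periodic sequence in a Euclidean space. Let $\varphi_i(y,\varepsilon)$ be a sequence of maps with the same period, smooth near $(y^i,0)$, such that $\varphi_i(y^i,0)=y^{i+1}$. Fix $\tau\in(0,1)$. If $\|\varepsilon^k\|\le\bar\varepsilon\tau^k$ and $\bar\varepsilon$ is sufficiently small, there is a sequence satisfying*

$$\tilde y^{k+1}=\varphi_k(\tilde y^k,\varepsilon^k),\qquad\sup_k\|\tilde y^k-y^k\|=O(\bar\varepsilon).$$

**Proof**

By composing the maps over one period and translating, we may assume that the period is 1 and $y^0=0$. Write $\varphi(y,\varepsilon)=Jy+Q(y,\varepsilon)$, where $J=\partial_y\varphi(0,0)$.

Choose $\tau_1\in(\tau,1)$ different from the modulus of every eigenvalue of $J$. Let $P_-$ and $P_+$ be the spectral projectors for the eigenvalues of modulus less than and greater than $\tau_1$. The operator

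$$(\mathcal Gf)^k=\sum_{l<k}J^{k-1-l}P_-f^l-\sum_{l\ge k}J^{k-1-l}P_+f^l$$

is bounded in the norm $\sup_k\tau_1^{-k}\|f^k\|$. Here negative powers are taken on the range of $P_+$. The sequence $y=\mathcal Gf$ solves $y^{k+1}=Jy^k+f^k$.

We have $Q(0,\varepsilon)=O(\|\varepsilon\|)$ and $\partial_yQ=O(\|y\|+\|\varepsilon\|)$. Hence $y\mapsto\mathcal G\big((Q(y^k,\varepsilon^k))_k\big)$ is a contraction of a ball of radius $O(\bar\varepsilon)$. Its fixed point is the required sequence. □

We say that IPP *can fail* if there are a program satisfying the standing assumptions, with bounded feasible set, and a positive feasible $x^0$ for which $\liminf_kc^Tx^k>z^*$.

**Theorem 14** *Let the steps follow (5).*

*(a) Let $\alpha_k=\alpha_0\rho_1^k$ and $\gamma_k=\gamma_0\rho^k$, where $\alpha_0,\gamma_0>0$ and $0<\rho<\rho_1\le1$. Then IPP can fail, whatever the values of $\bar\lambda$ and $\eta$.*

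*(b) Let $\bar\lambda+3\eta>2$, and let $\alpha_k\ge0$ be any bounded sequence. There is a decreasing sequence $\gamma_k\to0$ for which IPP can fail, in a run where every step is full and (P1) holds.*

**Proof**

Given data from Lemma 12, put $f=e/R$ and consider

$$\min\ c^Tx\quad\text{subject to}\quad A_0x=0,\quad f^Tx+x_{n+1}=1,\quad x\ge0,\quad x_{n+1}\ge0.$$

This program has a bounded feasible set and satisfies the standing assumptions. By (iii), its optimal value is negative. It therefore suffices to find a run in which $x^k\to0$.

Eliminate $x_{n+1}$ from (3), and substitute

$$x=\epsilon y,\qquad p=\epsilon^2p'/\gamma,\qquad\beta'=\alpha\epsilon^2/\gamma,\qquad\gamma'=\gamma/\epsilon.$$

Then $x_{n+1}=1-\epsilon f^Ty$, and $p'\in\ker A_0$ is determined by

$$\Big(Y^{-2}+\beta'(I+ff^T)+\frac{\epsilon^2ff^T}{x_{n+1}^2}\Big)p'+c-\gamma'\Big(Y^{-1}e-\frac{\epsilon f}{x_{n+1}}\Big)\ \perp\ \ker A_0.\tag{21}$$

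Thus $p'$ is a smooth function of $(y,\beta',\gamma',\epsilon)$ near each point with $y>0$, $\beta'\ge0$ and $\epsilon=0$. We apply Lemma 13 in the space $\ker A_0$.

(a) Multiplying $b$, $c$ and $x^0$ by $\xi>0$, and every $\gamma_k$ by $\xi^2$, only rescales a run. We may therefore take $\gamma_0$ as small as we wish. Put $q=\sqrt{\rho/\rho_1}$.

Suppose first that $q>1-\eta$. Use Case II with $\zeta=\eta$, and set $\epsilon_k=(\hat\beta_k\gamma_k/\alpha_k)^{1/2}$. Then $\beta'_k=\hat\beta_k$ and $\epsilon_{k+1}=q_k\epsilon_k$. Both $\epsilon_k$ and $\gamma'_k$ are $O(\sqrt{\gamma_0}\,q^k)$.

At $y=y^i$ and $\epsilon=\gamma'=0$, property (i) and (21) give $p'=(q_iy^{i+1}-y^i)/\tau_i$. A step truncated by one of the first $n$ variables is described by

$$\varphi_i\big(y,(\epsilon,\gamma')\big)=\frac1{q_i}\Big(y+\frac{\eta\,p'}{\max_j(-p'_j/y_j)}\Big).$$

By (ii), this map is smooth near $(y^i,0)$ and sends that point to $y^{i+1}$. Lemma 13 gives a nearby orbit $\tilde y^k$. Along it,

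$$\max_{j\le n}(-p_j/x_j)\ge\frac{\eta}{2\tau_k\gamma'_k},\qquad\frac{|p_{n+1}|}{x_{n+1}}=O(\epsilon_k/\gamma'_k).$$

For small $\gamma_0$, every step of rule (5) is therefore truncated by one of the first $n$ variables. Hence $x^k=\epsilon_k\tilde y^k\to0$ is a run of IPP.

Now suppose that $q\le1-\eta$. In this case minimize $2x_1+x_2$ over $\{x\in\mathbb R^3\mid e^Tx=1,\ x\ge0\}$, starting from $e/3$. Since $x_j^k\ge q^k/3$,

$$\frac{\gamma_k}{\alpha_k(x_j^k)^2}\le\frac{9\gamma_0}{\alpha_0},\qquad\frac{\gamma_k}{x_j^k}\le3\gamma_0.$$

For small $\gamma_0$, equation (3) shows that $\|\alpha_kp^k-(-1,0,1)^T\|_\infty\le1/3$ for all $k$. Thus $|p_2^k|\le-p_1^k/2$. The total decrease of $x_1$ is at most $1/3$, so $x_2^k\ge1/6$ for all $k$. The optimal value is 0, and the run fails.

(b) The hypothesis allows us to choose $\zeta$ with

$$\frac23<\zeta<\frac{\bar\lambda+\eta}{1+\bar\lambda}.$$

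Use Case I. For a small $\epsilon_0>0$, put

$$\epsilon_{k+1}=(1+\bar\lambda)q_k\epsilon_k,\qquad\gamma'_k=\frac{\bar\lambda}{(1+\bar\lambda)\tau_k},\qquad\gamma_k=\gamma'_k\epsilon_k.$$

By (iv), the ratios $\epsilon_{k+1}/\epsilon_k$ and $\gamma_{k+1}/\gamma_k$ lie in $(1/4,3/4)$. Also $\beta'_k=O(\epsilon_k)$.

At $y=y^i$ and $\epsilon=\beta'=0$, equation (21) gives $p'=\gamma'_iy^i+(q_iy^{i+1}-y^i)/\tau_i$. Hence the full-step map

$$\varphi_i\big(y,(\epsilon,\beta')\big)=\frac{y+\bar\lambda p'/\gamma'_i}{(1+\bar\lambda)q_i}$$

sends $(y^i,0)$ to $y^{i+1}$. Lemma 13 gives a nearby orbit. Along it, (ii) shows that

$$x_j^+/x_j\ge(1+\bar\lambda)(1-\zeta)-O(\epsilon_0)>1-\eta\qquad(j\le n),$$

while $x_{n+1}^+/x_{n+1}=1+O(\epsilon_0)$. Rule (5) therefore takes the full step at every iteration, and $x^k\to0$. Condition (P1) holds because $\alpha_k$ is bounded, $\lambda_{k-1}=\bar\lambda$, and $\gamma_k\ge\gamma_{k-1}/4$. □

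Theorems 9 and 14 together give two exact criteria. In both, programs are subject to the standing assumptions and the positive feasible starting point is arbitrary.

**Corollary 15**

*(a) Rule (5) makes every run with (P1) and $\gamma_k\downarrow0$ converge to a solution, on every program, if and only if $\bar\lambda+3\eta\le2$. For $\bar\lambda=\eta$ this means $\eta\le1/2$, and for $\bar\lambda=1$ it means $\eta\le1/3$.*

*(b) Let $\bar\lambda+3\eta\le2$. Let $\alpha_k=\alpha_0\rho_1^k$ and $\gamma_k=\gamma_0\rho^k$, with $\alpha_0,\gamma_0>0$, $0<\rho_1\le1$ and $0<\rho<1$. Then IPP with rule (5) converges to a solution on every program if and only if $\rho_1\le\rho$.*

## 5 Summary

Under the step condition (4) and either (P1) or (P2), one Newton step per parameter update is enough for IPP to converge to a strictly complementary optimal pair as $\gamma_k\downarrow0$. The program must be strictly feasible and have a nonempty bounded solution set, but it may be degenerate. For the fraction-to-the-boundary rule, the bound $\bar\lambda+3\eta\le2$ cannot be relaxed.

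The proximal term restricts how the barrier parameter may be reduced. When $\alpha_k=O(\gamma_k)$, every nonincreasing schedule is safe. When $\alpha_k$ is a positive constant, every preassigned geometric schedule fails on some program, while reducing $\gamma_k$ by a fixed factor only after full steps gives linear convergence.

Our rates are asymptotic, and we do not prove a polynomial bound on the number of iterations. The examples built from Lemma 12 use specially chosen data and starting points, so they do not describe typical behavior. For constant $\alpha_k$, we leave open the preassigned schedules that lie between (P2) and geometric decrease.
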